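\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\tilde v}

\begin{document}
\title{Every Learner Is Close to One with an\\ Exactly Computable Data Dividend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data dividend divides the profit from learned decisions among those who supplied the data. Exact polynomial-time methods are known only for special learners, such as nearest-neighbor classifiers. We show that every efficient learner has such a method for Shapley values once its action probabilities are changed by at most $\eps$. A single change, made before any data is seen, serves all datasets and all decisions. The same holds for Owen values if the learner may see who supplied each example and each coalition announces whether its size is odd or even. In that case only counterfactual decisions change, so the dividend divides exactly the original profit. Both conditions are necessary for black-box methods. Without the second, we determine the number of training runs needed for every list of coalition sizes, up to polynomial equivalence. For $n$ examples, the worst case is $2^{\Theta(\sqrt{n\log n})}$.
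\end{abstract}

\section{Introduction}
When an organization trains a model on data from many people and profits from the model's decisions, those people may claim part of the profit. Bax \cite{bax} proposed settling the claim with a \emph{data dividend} based on Shapley values \cite{shapley} for individual examples, or on Owen values \cite{owen77} when coalitions supply examples in batches. Others adopted Shapley values for data at about the same time \cite{gz,jia}. Both values depend on what the learner would have done with exponentially many subsets of the data. So the basic question is which learners allow them to be computed.

The known answers rely on special structure. Bax treated frequency-based rules and nearest-neighbor voting, and Jia et al.\ \cite{jia} treated nearest-neighbor averaging. Wang, Mittal, and Jia \cite{wmj} reached weighted nearest-neighbor classifiers by rounding the weights: they changed the learner slightly, then computed exact values for the changed learner. Lyu and Peng \cite{lyu} extended this to weighted regression with squared loss, and showed that absolute loss makes the problem \#P-hard. For a learner given as a black box, exact Shapley values require a training run for every subset.

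General learners are therefore handled by sampling \cite{castro,okhrati,adalina}. However, the estimates for different datasets need not be the Shapley values of any one game, so identities between datasets are lost. One of these is balanced contributions \cite{myerson}: my leaving changes your payment by exactly as much as your leaving changes mine. Such identities affect incentives. Gopalakrishnan, Marden, and Wierman \cite{gmw} proved that a sharing rule guarantees pure equilibria in resource selection games only if it is a generalized weighted Shapley value of some game. They also describe a tradeoff. A designer can start from the amount to be divided and face an exponential computation, or start from easily computed marginal contributions and have difficulty controlling the total paid.

This paper shows that a slight change of the learner gives both tractability and control of the total, whatever the learner is. There are three main results.
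\begin{itemize}
\item Every learner is within $\eps$, on every dataset and input, of one whose exact Shapley values take polynomially many training runs (Theorem \ref{thm_learner}). The underlying method is as efficient as the best known general estimators, up to a squared logarithm (Theorem \ref{thm_reuse}).
\item Exact Owen values also take polynomially many runs, if the new learner sees the owner of each example and each coalition announces the parity of its size. The decisions actually taken do not change (Theorem \ref{thm_owen}).
\item Neither condition can be dropped. Without the parities, the cost is governed by an explicit function of the coalition sizes and can be superpolynomial (Theorems \ref{thm_upper} and \ref{thm_lower}). Without the owners, even the coalition totals can cost a sixth as much as brute force (Theorem \ref{thm_blind}).
\end{itemize}
The values are exact for the new learner and approximate for the original one. The lower bounds show that this is a stronger requirement than approximation, since Owen values can always be approximated by sampling.

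We build on the potential of Hart and Mas-Colell \cite{hmc}, its counterpart for coalitions \cite{winter}, and Owen's integral formula \cite{owen72}. It is known that the differences of any potential are the Shapley values of an auxiliary game \cite{calvo,gmw}. Our contribution is to construct computable potentials whose auxiliary games come from a learner close to a given one, and to determine when that is possible.

Section \ref{sec_review} gives definitions, and Section \ref{sec_lemmas} collects four lemmas. Section \ref{sec_shapley} treats Shapley values. Section \ref{sec_owen} treats Owen values, including the lower bounds. Section \ref{sec_discussion} discusses limitations and open questions.

\section{Review: Learners, Games, and Values} \label{sec_review}
Examples and out-of-sample inputs are strings of $L$ bits, with $2^L\ge 2n$. A \emph{dataset} $S$ is a multiset of at most $n$ examples, and $S-i$ is $S$ with one copy of example $i$ removed. Sums, subsets, and orderings treat copies as separate participants. When there are $m\le n$ coalitions, a dataset is a list of multisets $(S_1,\ldots,S_m)$ with at most $n$ examples in all. Then $S_{-h}$ is $S$ with $S_h$ emptied, and $S_{-h}+U$ has $U$ in place of $S_h$.

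A \emph{learner} $f$ assigns to each dataset $S$ and input $x$ a rational probability vector $f(S,x)$ over $k$ actions. It may put all the probability on one action. If training is randomized, we fix its random bits. Two learners are \emph{$\eps$-close} if their outputs are within total variation distance $\eps$ for every $S$ and $x$. As in \cite{bax}, the value $u_a$ of each action $a$, taken or not, is known when the dividend is paid. So the data is worth
\begin{equation} \label{eq_game}
v(S)=\sum_a u_a\,\bigl(f_a(S,x)-f_a(\emptyset,x)\bigr).
\end{equation}
A \emph{game} is any real function $v$ on datasets with $v(\emptyset)=0$. It is a \emph{unit game} if any two of its values differ by at most one. It \emph{ignores} an example if adding that example never changes $v$.

Let the examples of $S$ arrive in uniformly random order. The \emph{Shapley value} $\phi_i(v,S)$ is the expected increase in $v$ when $i$ arrives. The \emph{Owen value} is the same expectation when the coalitions arrive in uniformly random order and each presents its examples in uniformly random order. Both values sum to $v(S)$. Both are linear in $v$, so dividends for several decisions are found by addition.

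We will first modify games, then turn the modified games into learners. A \emph{scheme} draws a random seed. The seed and a game $v$ determine a new game $\tv$. Given the seed, a dataset $S$, and the ability to call $v$, a deterministic algorithm computes $\tv(S)$ and the exact Shapley or Owen values of $\tv$ in $S$. (Some schemes supply the values only for specified datasets.) It is an \emph{$(\eps,\delta)$-scheme}, where $0<\eps,\delta<1$, if for every unit game $v$ and dataset $S$,
$$ \Pr\bigl[\,|\tv(S)-v(S)|>\eps\,\bigr]\le\delta. $$
Its \emph{cost} is the expected number of calls, for the worst $v$ and $S$.

A scheme is \emph{linear} if each output is a linear combination of values of $v$ on subsets of $S$, with coefficients determined by the seed and $S$. All the schemes we construct are linear, and their work apart from calls is polynomial in $L$ and the stated cost bound. The lower bounds do not assume linearity.

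The point of the definition is that one game $\tv$ must account for the payments in all datasets. Suppose two people each know half of a password, so that they earn one together and nothing apart. Sampling three arrival orders pays them unequally when both are present, and pays nothing to either one alone. No game has those Shapley values.

\section{Some Useful Lemmas on Potentials and Sampling} \label{sec_lemmas}
For a real function $F$ on datasets, define
$$ DF(S)=\sum_{i\in S}\bigl[F(S)-F(S-i)\bigr],\qquad \Delta_hF(S)=F(S)-F(S_{-h}),\qquad \Delta F=\sum_{h=1}^m\Delta_hF. $$
Let $D_h$ be $D$ with the sum restricted to $i\in S_h$. The first lemma is the standard theory of potentials \cite{hmc,winter,calvo}, in the form we need.

\begin{lemma} \label{lem_potential}
Let $P$ and $\Pi$ be real functions on datasets.
\begin{enumerate}
\item[(a)] $\phi_i(DP,S)=P(S)-P(S-i)$.
\item[(b)] Under the game $\Delta\Pi$, the Owen values of the examples in $S_h$ are their Shapley values under the game $U\mapsto\Delta_h\Pi(S_{-h}+U)$. Their total is $\Delta_h\Pi(S)$.
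\item[(c)] Every game equals $\Delta\Pi$ for some $\Pi$ with $\Pi(\emptyset)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$. The functions on its subsets are spanned by the indicators $c_T$ of containing a given subset $T$, so it suffices to check (a) and (b) for these. If $i\notin T$, all the values in question are zero. Let $i\in T$. Then $Dc_T=|T|c_T$, and $i$ is the last of $T$ to arrive with probability $1/|T|$. So both sides of (a) are one.

For (b), let $i\in T_h$ and let $T$ meet $t$ coalitions. Then $\Delta c_T=tc_T$, and $i$ is last with probability $1/(t|T_h|)$. So its Owen value is $1/|T_h|$. The game within the coalition is the indicator of $T_h\subseteq U$, which gives $i$ the same amount.

For (c), solve $\Delta\Pi(S)=v(S)$ for $\Pi(S)$, in order of increasing size of $S$.
\end{proof}

Next we need a way to subsample all datasets consistently. Number the copies of each example in a dataset, and call a pair (example, copy number) a \emph{token}. Removing a copy removes the token with the highest number. A \emph{filter} $\sigma$ of rate $p$ passes each possible token with probability $p$, independently for any $n$ tokens. Let $\sigma S$ be the multiset of examples whose tokens pass. For a rate with denominator $B$, random polynomials of degree below $n$ over finite fields supply a filter \cite{wc}, using one field for each prime factor of $B$. Our denominators are polynomially bounded, so the seeds have polynomial length.

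Given an integer $M\ge2$, let $H=\sum_{j=1}^{M-1}1/j$. A \emph{standard filter} first draws its rate, taking $p=j/M$ with probability $1/(jH)$ for $1\le j<M$.

\begin{lemma} \label{lem_filter}
Let $|F|\le1$, let $S$ have $s$ examples, and let $\sigma$ be a standard filter. For each $i\in S$,
$$ \bigl|\,H\,\E[F(\sigma S)-F(\sigma(S-i))]-\phi_i(F,S)\,\bigr|\le 2s/M. $$
So the mean of $H\,D(F\circ\sigma)(S)$ is within $2s^2/M$ of $F(S)-F(\emptyset)$.
\end{lemma}

\begin{proof}
Let $\mu(p)$ be the expected increase in $F$ from adding $i$ to a subset that keeps each example of $S-i$ independently with probability $p$. Give the examples independent uniform arrival times in $[0,1]$ and condition on the time for $i$. This gives Owen's formula $\phi_i=\int_0^1\mu(p)\,dp$.

Given the rate $p$, the expected difference in the lemma is $p\mu(p)$. So $H$ times the unconditional expectation is $\frac1M\sum_{j=1}^{M-1}\mu(j/M)$. Now $|\mu|\le2$, and $|\mu'|\le4(s-1)$ because $\mu'$ is a sum of $s-1$ expected second differences. The left Riemann sum therefore has error at most $2(s-1)/M$. Omitting its first term adds at most $2/M$. Sum over $i$ for the last claim.
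\end{proof}

The third lemma removes all error from the datasets of one parity.

\begin{lemma} \label{lem_repair}
Let $w$ be a game, let $G$ be any function, and let $e=w-DG$. Fix a parity. Set $P(S)=G(S)+e(S)/|S|$ if $S$ is nonempty and its size has that parity, and $P(S)=G(S)$ otherwise. Then $DP(S)=w(S)$ if $S$ is empty or has that parity. For every $S$, $|DP(S)-w(S)|$ is at most three times the largest value of $|e|$ on $S$ and the datasets $S-i$.
\end{lemma}

\begin{proof}
Both games vanish on the empty dataset. If $S$ is nonempty and has the chosen parity, then $P=G$ on each $S-i$, so $DP(S)=DG(S)+e(S)=w(S)$. If it has the other parity and size $s\ge2$, then
$$ DP(S)-w(S)=-e(S)-\frac{1}{s-1}\sum_{i\in S}e(S-i), $$
and $s/(s-1)\le2$. For $s=1$ the last term is absent.
\end{proof}

The last lemma turns a scheme into a learner. Using one seed for all inputs by a union bound is Adleman's idea \cite{adleman}.

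\begin{lemma} \label{lem_learner}
Take a linear $(\eta,\delta)$-scheme with $\eta=\eps/(2k)$ and $1/\delta=k\,2^{n+L}(m2^L+1)^n$, using $m=1$ if there are no coalitions. For any learner $f$, with probability at least $1-2^{-n}$ the seed defines an $\eps$-close learner $g$ whose outputs and exact dividends the scheme computes. Each call takes one training run of $f$, and the same runs serve all inputs and all action values. If the scheme always has $\tv=v$ on a family $\mathcal C$ of datasets, then we can take $g=f$ on $\mathcal C$.
\end{lemma}

\begin{proof}
Let $f'=f$ on $\mathcal C$ (which may be empty), and let $f'_a=(1-\eps/2)f_a+\eta$ elsewhere. For each input $x$ and action $a$, form the unit game $v_{x,a}(S)=f'_a(S,x)-f'_a(\emptyset,x)$. Using one seed for all of these, set
$$ g_a(S,x)=f'_a(\emptyset,x)+\tv_{x,a}(S). $$
Since $\sum_av_{x,a}=0$, linearity gives $\sum_ag_a=1$. On $\mathcal C$ we have $g=f$. There are at most $(m2^L+1)^n$ datasets, so with the stated probability $|g_a-f'_a|\le\eta$ for all $S$, $x$, and $a$. Then $g_a\ge0$, and $g$ is within total variation distance $\eps/2+k\eta/2\le\eps$ of $f$.

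The game \eqref{eq_game} for $g$ is exactly $\sum_au_a\tv_{x,a}$, so its values are the same combination of the scheme's outputs. The subsets that a linear scheme calls do not depend on $x$, $a$, or $u$.
\end{proof}

Here $\log(1/\delta)=O(nL+\log k)$. So a linear scheme with cost polynomial in $n$, $1/\eps$, and $\log(1/\delta)$ gives a polynomial-time dividend for every polynomial-time learner.

\section{Shapley Values for Any Learner} \label{sec_shapley}
We choose the potential $P$ first, and let the game be $\tv=DP$. Lemma \ref{lem_potential}(a) then makes the payments exact for every seed, and the task is to keep $\tv$ close to $v$. In this section $M=\lceil4n^2/\eps\rceil$, so $H=O(\log(2n/\eps))$.

\subsection{Leave-One-Out Values on Fixed Subsamples}
Draw $R$ independent standard filters, and let
\begin{equation} \label{eq_basic}
P(S)=\frac HR\sum_{j=1}^Rv(\sigma_jS).
\end{equation}
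Example $i$ is paid $P(S)-P(S-i)$, which is $H$ times its average leave-one-out value over the subsamples.

\begin{theorem} \label{thm_basic}
With $R=\lceil8n^2H^2\eps^{-2}\ln(2/\delta)\rceil$, this is a linear $(\eps,\delta)$-scheme for Shapley values with cost at most $(n+1)R$. If $v$ ignores an example, then so does $\tv$. If adding an example never lowers $v$, then its payment is never negative.
\end{theorem}

\begin{proof}
The value $\tv(S)$ is an average of $R$ independent copies of $H\,D(v\circ\sigma)(S)$. Each has magnitude at most $nH$. By Lemma \ref{lem_filter}, their mean is within $\eps/2$ of $v(S)$. Hoeffding's inequality bounds the probability of a further deviation above $\eps/2$ by $2\exp(-R\eps^2/(8n^2H^2))\le\delta$.

Adding an example to $S$ either leaves $\sigma S$ unchanged or adds that example to it. This proves the claim about signs, and shows that $P$ ignores whatever $v$ ignores. Adding an example that $P$ ignores contributes a zero term to $DP$ and leaves the other terms unchanged.
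\end{proof}

In the password example, the two people receive the same amount, close to one half. The new game values the pair at exactly twice that amount.

\subsection{Reusing Training Runs}
Fast estimators use each training run in the estimates for all examples \cite{banzhaf,adalina}. To do so here, the subsets used for $P(S)$ and for all the $P(S-i)$ must come from one small collection, even though $P(S-i)$ cannot depend on the missing example. We arrange this with nested random parity constraints, a device from \cite{vv}.

Draw a rate $p$ as for a standard filter. Let $t\ge1$ be the least integer with $\rho=1-2^{-t}\ge p$. Then $2^t\le2/(1-p)$, so
\begin{equation} \label{eq_t}
\E\,2^t\le\frac2H\sum_{j=1}^{M-1}\frac{M}{j(M-j)}=4.
\end{equation}
Also draw a filter of rate $p/\rho$. Consider vectors $y$ that assign an element of $\F_2^t$ to each token. For a set $W$ of at most $n$ tokens, let $V(W)$ be the space of vectors that vanish outside $W$. Write $v(y)$ for the value of the dataset formed by the tokens where $y$ is nonzero. A uniform $y\in V(W)$ keeps each token of $W$ independently with probability $\rho$.

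Choose a field $\F_{2^\lambda}$, with $\lambda\ge t$, that has a distinct nonzero element $\alpha_w$ for each token $w$. Embed $\F_2^t$ in it linearly. The Vandermonde map
$$ y\mapsto\Bigl(\sum_wy_w\alpha_w^j\Bigr)_{j=0}^{n-1}\in\F_2^{\lambda n} $$
is injective on every $V(W)$. Follow it by a uniformly random invertible binary matrix, and call the resulting coordinates $\ell_1,\ldots,\ell_{\lambda n}$. On each $V(W)$, they form a uniformly random injective linear map.

Imposing $\ell_1=0$, then $\ell_2=0$, and so on gives a chain of subspaces from $V(W)$ down to zero. The dimension falls by at most one at each step. Let $d=\lceil\log_2(n+1)\rceil$, and let $X(W)$ be the first subspace in the chain with dimension at most $d$. Define $Y(\emptyset)=0$, and otherwise
$$ Y(W)=\frac{1-2^{-t|W|}}{|X(W)|-1}\sum_{y\in X(W),\,y\ne0}v(y). $$
For a dataset $S$, let $Y(S)$ be $Y(W)$ for the set $W$ of its tokens that pass the filter.

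\begin{lemma} \label{lem_reuse}
Let $v$ be a unit game and $S$ a dataset.
\begin{enumerate}
\item[(a)] $\E Y(S)=\E v(\sigma S)$ for a standard filter $\sigma$, and $Y$ is a unit game.
\item[(b)] $Y(S)$ and all the $Y(S-i)$ together take at most $8n$ calls in expectation.
\item[(c)] $\E\sum_{i\in S}(Y(S)-Y(S-i))^2\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $p$ and the filter. By symmetry, $X(W)$ is a uniformly random subspace of $V(W)$ of dimension $\min(d,t|W|)$. Since $v(0)=0$, the mean of $Y(W)$ is the mean of $v(y)$ over all of $V(W)$. The filter and a uniform $y$ together keep each token with probability $p$. Also, $Y(W)$ is a convex combination of values of $v$, including $v(\emptyset)$. This proves (a).

For (b), let $w\in W$. The space $V(W-w)$ has codimension $t$ in $V(W)$. So the constraints that define $X(W-w)$ leave a subspace of $V(W)$ with dimension at most $d+t$. Hence $X(W)$ and every $X(W-w)$ lie in the first subspace in the chain for $W$ with dimension at most $d+t$. Calling $v$ on its at most $2^{d+t}$ elements suffices. Now use $2^d\le2n$ and \eqref{eq_t}.

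For (c), we first show that $Y(W)$ has conditional variance at most $1/(4n)$. If $t|W|\le d$, it is constant. Otherwise, regard $X(W)$ as the image of $\F_2^d$ under a uniform injective linear map. Any two distinct nonzero vectors map to a uniform pair of distinct nonzero vectors. So the $2^d-1\ge n$ terms have nonpositive covariances, as in sampling without replacement, and each has variance at most $1/4$. This gives the bound.

It follows that $Z_w=Y(W)-Y(W-w)$ has conditional variance at most $1/n$. Its conditional mean is $\sqrt{\rho/(1-\rho)}\;\E_y[v(y)\chi_w(y)]$, where $y$ is uniform in $V(W)$ and
$$ \chi_w(y)=\frac{I(y_w\ne0)-\rho}{\sqrt{\rho(1-\rho)}}. $$
The $\chi_w$ are orthonormal and have mean zero. By Bessel's inequality, the squared conditional means sum to at most $2^t\,\mathrm{Var}(v(y))\le2^t/4$. Set $Z_w=0$ for tokens of $S$ that fail the filter. Then \eqref{eq_t} gives $\E\sum_wZ_w^2\le1+1$. Finally, $Y(S)-Y(S-i)$ is $Z_w$ for the last token of example $i$, and by symmetry $Z_w$ has the same distribution for all tokens of that example in $S$.
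\end{proof}

\begin{theorem} \label{thm_reuse}
There is a linear $(\eps,\delta)$-scheme for Shapley values with cost $O(n^2H^2\eps^{-2}\log(2/\delta))$. For every unit game $v$ and dataset $S$, it also satisfies
$$ \E\sum_{i\in S}\bigl(\phi_i(\tv,S)-\phi_i(v,S)\bigr)^2\le\eps^2/n. $$
\end{theorem}

\begin{proof}
Let $P$ be the average of $R=\lceil19nH^2\eps^{-2}\ln(2/\delta)\rceil$ independent copies of $HY$, and let $\tv=DP$. The cost is at most $8nR$. By Lemmas \ref{lem_filter} and \ref{lem_reuse}(a), $H\,DY(S)$ has magnitude at most $nH$ and mean within $\eps/2$ of $v(S)$. By Lemma \ref{lem_reuse}(c) and the Cauchy--Schwarz inequality, its variance is at most $2nH^2$. Bernstein's inequality bounds the probability that the average deviates from its mean by more than $\eps/2$ by
$$ 2\exp\Bigl(-\frac{R\eps^2/4}{4nH^2+2nH\eps/3}\Bigr)\le\delta. $$
The variances of the payments sum to at most $2H^2/R\le\eps^2/(6n)$. By Lemma \ref{lem_filter}, their squared biases sum to at most $n(2n/M)^2\le\eps^2/(4n)$.
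\end{proof}

For constant $\delta$, the payments thus have Euclidean error $\gamma=\eps/\sqrt n$ at a cost of $O(nH^2/\gamma^2)$ calls. The best bound we know for estimation alone is $O(n/\gamma^2)$ \cite{adalina}.

\begin{theorem} \label{thm_learner}
For every learner $f$, a seed drawn in advance defines, with probability at least $1-2^{-n}$, an $\eps$-close learner $g$ with the following property. On any dataset, the outputs of $g$ and all their exact Shapley values, for any number of decisions, take $\tilde O(k^2n^3L/\eps^2)$ expected training runs of $f$. If a parity is fixed in advance, we can instead have $g=f$ on every dataset of that parity, with the same cost bound on those datasets.
\end{theorem}

\begin{proof}
Combine Theorem \ref{thm_reuse} and Lemma \ref{lem_learner}. (The $\tilde O$ hides logarithmic factors.) For the second statement, use Theorem \ref{thm_reuse} with parameters $\eta/3$ and $\delta/(n+1)$, and apply Lemma \ref{lem_repair} to its potential. On a dataset of the chosen parity, the new payments need only one more call, for $v(S)$.
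\end{proof}

There is also a way to use these schemes that leaves the learner untouched. Bax \cite{bax} suggests dividing only the profit that remains after an administration fee. Let the fee be $v-\tv$, where a negative fee is a rebate. Its schedule is set in advance, its size is at most $\eps$ with probability $1-\delta$, and the payments are exact Shapley values of the net profit. This applies to any bounded measure of performance, including those for regression and generative models.

In either form, the dividend is stable under competition. Suppose each provider chooses one of several organizations, and each organization pays according to its own potential. When a provider switches, that provider's payment changes by exactly the change in the sum of the potentials. So every sequence of profitable switches ends, and a pure equilibrium exists.

\section{Owen Values for Any Learner} \label{sec_owen}
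By Lemma \ref{lem_potential}(b), any computable $\Pi$ gives the coalition totals for the game $\Delta\Pi$. To divide the total for coalition $h$, we want a second computable function $P_h$ with $D_hP_h=\Delta_h\Pi$. The difficulty is that one $\Pi$ must work for every $h$, and adjusting it for one coalition disturbs the others.

\subsection{Coalitions with Announced Parities}
Suppose each of the $m$ coalitions announces whether it will supply an odd or an even number of examples. (For instance, all could agree to supply an even number.) Call a dataset \emph{complete} if every $S_h$ is nonempty and has its announced parity. Decisions are made from complete datasets. The other datasets occur only as counterfactuals.

\begin{theorem} \label{thm_owen}
There is a linear $(\eps,\delta)$-scheme, with cost polynomial in $n$, $1/\eps$, and $\log(1/\delta)$, that has $\tv=v$ and computes exact Owen values on every complete dataset. Hence every learner $f$ has an $\eps$-close learner that equals $f$ on complete datasets, and whose exact Owen values there take a number of training runs polynomial in $n$, $L$, $k$, and $1/\eps$.
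\end{theorem}

\begin{proof}
First treat coalitions as participants. Define $\Pi_0$ by \eqref{eq_basic}, with filters that keep or delete whole coalitions. By Theorem \ref{thm_basic}, polynomially many filters ensure that for each $S$,
$$ \Pr\bigl[\,|\Delta\Pi_0(S)-v(S)|>\eps/2\,\bigr]\le\delta/2. $$
Let $\Pi_1=\Pi_0+(v-\Delta\Pi_0)/m$ on datasets with no empty coalition, and let $\Pi_1=\Pi_0$ on the rest. Then $\Delta\Pi_1=v$ on the former and $\Delta\Pi_1=\Delta\Pi_0$ on the latter. Since $|\Pi_0|\le H$ and $|\Delta\Pi_0|\le mH$, we have $|\Pi_1|\le3H$.

Next work within coalition $h$. For each choice of $S_{-h}$, the game $U\mapsto\Delta_h\Pi_1(S_{-h}+U)$ is $6H$ times a unit game. Apply Theorem \ref{thm_basic} to it, using fresh filters that are the same for all $S_{-h}$. Then apply Lemma \ref{lem_repair} with the parity announced by $h$. This gives a function $P_h$ whose error
$$ e_h=D_hP_h-\Delta_h\Pi_1 $$
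is zero whenever $S_h$ is empty or has its announced parity. Polynomially many filters ensure that for each $S$,
$$ \Pr\Bigl[\,|e_h(S)|>\frac{\eps}{4m^2}\Bigr]\le\frac{\delta}{2m(m+1)}. $$

Now set
$$ \Pi=\Pi_1+\sum_{h=1}^me_h,\qquad \tv=\Delta\Pi. $$
Each step is linear in $v$ and makes polynomially many evaluations of the preceding step. The difference $\tv(S)-\Delta\Pi_1(S)$ is a signed sum of $2m^2$ error terms, of which at most $m(m+1)$ are distinct. So it exceeds $\eps/2$ in magnitude with probability at most $\delta/2$. This proves accuracy.

Let $N$ be complete. Every error vanishes on $N$ and on each $N_{-h}$, so $\tv(N)=\Delta\Pi_1(N)=v(N)$. On a dataset $S=N_{-h}+U$, only $e_h$ can be nonzero. Therefore
$$ \Delta_h\Pi(S)=\Delta_h\Pi_1(S)+e_h(S)=D_hP_h(S). $$
By parts (a) and (b) of Lemma \ref{lem_potential}, the Owen value of $i\in N_h$ is exactly $P_h(N)-P_h(N-i)$. The statement about learners follows from Lemma \ref{lem_learner}.
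\end{proof}

\subsection{Coalitions of Arbitrary Sizes}
Now suppose we know only limits $b_1\ge\cdots\ge b_m\ge1$ on the coalition sizes, with sum $n$. The datasets are those with $|S_h|\le b_h$ for every $h$, and we want Owen values in all of them. The cost is determined by
$$ K=\max_{1\le r\le m}\ \min\bigl\{\,b_1b_2\cdots b_r,\ 2^{b_r}\bigr\}. $$
The two terms correspond to two ways to handle a coalition. We can adjust the game for it, at a cost that multiplies over coalitions, or we can enumerate its subsets.

\begin{theorem} \label{thm_upper}
There is a linear $(\eps,\delta)$-scheme for Owen values on all these datasets, with cost polynomial in $K$, $n$, $1/\eps$, and $\log(1/\delta)$. If $v$ ignores an example, then so does $\tv$.
\end{theorem}

\begin{proof}
Let $M=\lceil(40n^3/\eps)^2\rceil$. Call $h$ \emph{large} if $2^{b_h}>\max\{K,2M\}$. The large coalitions are $1,\ldots,r$ for some $r\ge0$, and the definition of $K$ gives $b_1\cdots b_r\le K$. For large $h$ we have $b_h>\log_2(2M)\ge\max\{H,3\}$.

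For each large $h$, draw an independent standard filter $\sigma_h$ that acts only on coalition $h$. Define a linear operator by
$$ A_hF(S)=F(S_{-h})+H\,D_h(F\circ\sigma_h)(S). $$
These operators commute, since they act on different arguments of $F$. In the operator norm induced by the maximum norm, $\|A_h\|\le1+2b_hH\le b_h^3$. Lemma \ref{lem_filter} gives $\|\E A_h-I\|\le2b_h^2/M$.

Draw one more standard filter $\sigma_0$, acting on whole coalitions, and let $Y=H\,v\circ\sigma_0$. Then $|Y|\le H$, and $|\Delta\E Y-v|\le2m^2/M$ by Lemma \ref{lem_filter}. Let $\Pi=A_1\cdots A_rY$. Independence and $\|\Delta\|\le2m$ give
$$ |\E\Delta\Pi-v|\le2mH\bigl(e^{2n^2/M}-1\bigr)+\frac{2m^2}{M}\le\frac{10n^3H}{M}\le\frac\eps2, $$
where we used $H\le2\sqrt M$. Also $|\Delta\Pi|\le2mHK^3$. Let $\tv$ be the average of $\lceil32m^2H^2K^6\eps^{-2}\ln(2/\delta)\rceil$ independent copies of $\Delta\Pi$. Accuracy follows from Hoeffding's inequality. As in Theorem \ref{thm_basic}, each operation preserves ignored examples.

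It remains to compute the Owen values for one copy. Evaluating $\Pi$ takes at most $\prod_{h\le r}(b_h+2)\le K^2$ calls. For large $h$, commutativity lets us write $\Pi=A_hF$, where $F$ is $Y$ with the other operators applied. Then $\Delta_h\Pi=D_h(HF\circ\sigma_h)$, so Lemma \ref{lem_potential} gives the Owen values as differences of $HF\circ\sigma_h$. Any other coalition has at most $\max\{K,2M\}$ subsets. Enumerate them and apply Lemma \ref{lem_potential}(b).
\end{proof}

For the lower bound, we show that a change to a game cannot affect the Owen values in only a few typical datasets. Fix $r$. Let $N$ consist of distinct examples, with $b_h$ in coalition $h$ for $h\le r$ and none in the others. Call $S\subseteq N$ \emph{typical} if $0<|S_h|\le3b_h/4$ for every $h\le r$.

\begin{lemma} \label{lem_spread}
Let $w$ be a game that is nonzero on some subset of $N$. Let $\mathcal F$ be the family of $S\subseteq N$ in which some Owen value of $w$ is nonzero. If every member of $\mathcal F$ is typical, then $|\mathcal F|\ge\prod_{h\le r}(b_h/4)$.
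\end{lemma}

\begin{proof}
Write $w=\Delta\Pi$ with $\Pi(\emptyset)=0$. If $S\subseteq N$ has $S_h=\emptyset$ for some $h\le r$, then none of its subsets is typical, so all coalition totals vanish in all of them. Emptying the coalitions one at a time shows that $\Pi(S)=0$. Hence $\Delta_h\Pi=\Pi$ on the subsets of $N$, for every $h\le r$. So the family $\mathcal A=\{S\subseteq N:\Pi(S)\ne0\}$ is contained in $\mathcal F$. It is nonempty because $w=\Delta\Pi$.

Fix $S\in\mathcal A$ and $h\le r$. Let $U_1,\ldots,U_c$ be the sets $U\subseteq N_h$ with $S_{-h}+U\in\mathcal A$, numbered so that $U_1$ is minimal under inclusion. None of them is empty. For each $j>1$, delete from $N_h$ an element of $U_j\setminus U_1$. The remaining set $U^*$ has at least $b_h-c+1$ elements, and it contains $U_1$ but no other $U_j$.

So the game $U\mapsto\Delta_h\Pi(S_{-h}+U)$ is nonzero on exactly one subset of $U^*$, namely $U_1$. Each member of $U_1$ then has a nonzero Shapley value in $U^*$. By Lemma \ref{lem_potential}(b), $S_{-h}+U^*\in\mathcal F$. This dataset must be typical, so $c>b_h/4$.

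We claim that each member of $\mathcal A$ agrees, outside the first $j$ coalitions, with at least $\prod_{h\le j}(b_h/4)$ members. This is clear for $j=0$. For $j>0$, vary coalition $j$ to obtain at least $b_j/4$ members, and apply the claim for $j-1$ to each. The resulting families are disjoint. Taking $j=r$ completes the proof.
\end{proof}

\begin{theorem} \label{thm_lower}
Every $(1/3,1/3)$-scheme for Owen values on all datasets with $|S_h|\le b_h$ has cost at least $K^{1/6}/(18m)$.
\end{theorem}

\begin{proof}
Let $Q$ be the cost, and let $r$ attain the maximum that defines $K$. Independently of the seed, draw a uniform nonempty subset $T$ of $N$. Let $v_0$ be the zero game, let $v_T$ be one at $T$ and zero elsewhere, and let $w=\tv_T-\tv_0$. With probability at least $1/3$, both new games are accurate at $T$, and then $w(T)\ne0$.

Let $\mathcal R$ be the family of nonempty $S\subseteq N$ on which the algorithm, run with $v_0$, calls $T$. On every other nonempty $S\subseteq N$, the runs with $v_0$ and $v_T$ are identical, so the Owen values of $w$ vanish. Thus $\mathcal F\subseteq\mathcal R$. Each $S$ lies in $\mathcal R$ with probability at most $Q/(2^{|N|}-1)$, so $\E|\mathcal R|\le Q$. Since $w(T)\ne0$ implies $T\in\mathcal F$, we have $Q\ge1/3$. This proves the theorem if $b_r\le15$, because then $K^{1/6}<6$.

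Suppose $b_r\ge16$. By Hoeffding's inequality, the fraction of subsets of $N$ that are not typical is at most
$$ \sum_{h\le r}\bigl(2^{-b_h}+e^{-b_h/8}\bigr)\le2re^{-b_r/8}. $$
Excluding the empty set does not raise this fraction. If $w(T)\ne0$, then by Lemma \ref{lem_spread}, either $\mathcal R$ has a member that is not typical or $|\mathcal R|\ge\prod_{h\le r}(b_h/4)$. A union bound and Markov's inequality give
$$ \frac13\le2rQe^{-b_r/8}+\frac{Q}{\prod_{h\le r}(b_h/4)}. $$
Now $e^{b_r/8}\ge(2^{b_r})^{1/6}\ge K^{1/6}$, and $\prod_{h\le r}(b_h/4)\ge\prod_{h\le r}\sqrt{b_h}\ge\sqrt K$. So the right side is at most $3mQK^{-1/6}$.
\end{proof}

Together, Theorems \ref{thm_upper} and \ref{thm_lower} say that a polynomial scheme exists exactly when $K$ is polynomial in $n$. This includes a fixed number of coalitions of any size along with any number of coalitions of size $O(\log n)$. For $m$ coalitions of size $b$, we have $K=\min\{b^m,2^b\}$. In general $b_r\le n/r$, so
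$$ \log_2K\le\max_r\min\{r\log_2n,\ n/r\}\le\sqrt{n\log_2n}. $$
About $\sqrt{n/\log n}$ coalitions of nearly equal size attain this order. So for fixed $\eps,\delta\le1/3$, the worst-case cost is $2^{\Theta(\sqrt{n\log n})}$.

The lower bound also shows that Theorem \ref{thm_owen} cannot be made to preserve ignored examples. If it could, we would reserve a blank example that $v$ ignores and pad each $S_h$ with blanks to size $b_h$. Ignored examples do not affect the Owen values of the others, so this would be a polynomial scheme for arbitrary sizes.

\subsection{Learners That Do Not See Owners}
The learners in \cite{bax} use only the pooled examples. The learner from Theorem \ref{thm_owen} also uses their owners. Call a scheme \emph{owner-blind} if it maps games of the pooled examples to games of the pooled examples. We may then assume that its algorithm for $\tv(S)$ receives only the pooled examples.

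\begin{theorem} \label{thm_blind}
Suppose an owner-blind $(1/3,1/3)$-scheme computes the coalition totals whenever $m$ coalitions supply $2m$ examples each. Then its cost is at least $(2^m-1)/6$.
\end{theorem}

\begin{proof}
Let $Q$ be the cost and let $b=2m$. Split $(m+1)b$ distinct examples uniformly at random into blocks $C_1,\ldots,C_{m+1}$ of size $b$. The first $m$ blocks are the coalitions. For $J\subseteq\{1,\ldots,m\}$, let $C_J$ be the union of the blocks indexed by $J$. Draw a uniform nonempty $J$, set $T=C_J$, and define $v_0$, $v_T$, and $w$ as in Theorem \ref{thm_lower}. Again $w(T)\ne0$ with probability at least $1/3$.

Consider runs with $v_0$. The run that computes the totals is independent of $J$, so it calls $T$ with probability at most $Q/(2^m-1)$.

Next take a nonempty $J'\ne J$ and the run that computes $\tv_0(C_{J'})$. Given $J$, the seed, and the set $C_{J'}$, that run is determined, and $T$ is uniform over
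$$ \binom{|J'|\,b}{|J\cap J'|\,b}\binom{(m+1-|J'|)\,b}{|J\setminus J'|\,b} $$
sets. If $J\subset J'$, the first factor is at least $\binom{2b}{b}$. Otherwise the second is, because of the unused block. Since $\binom{2b}{b}\ge2^b=4^m$, the probability that any of these runs calls $T$ is at most $2^mQ/4^m$.

Suppose $w(T)\ne0$ and none of the runs calls $T$. Then $T$ is the only union of coalitions on which $w$ is nonzero. The totals are the Shapley values of the game played by whole coalitions, so a coalition in $J$ has different totals under $\tv_0$ and $\tv_T$. But the algorithm reports the same totals for both, a contradiction. Hence $1/3\le2Q/(2^m-1)$.
\end{proof}

Brute force computes the totals for the original game with $2^m-1$ calls. So in this setting, changing the game saves at most a factor of six.

Both lower bounds apply to black-box changes of learners. The games $v_0$ and $v_T$ come from learners with two actions, valued zero and one, and a $1/6$-close learner has a game within $1/3$ of the original. The proofs use exactness only for seeds on which both new games are accurate. So they also cover methods that fail altogether with probability $1/3$.

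\section{Discussion} \label{sec_discussion}
Every efficient learner has an exact, polynomial-time data dividend after an inverse-polynomial change in its action probabilities. With announced parities, the change is confined to datasets that are never used for decisions. Behavior on counterfactual datasets is already partly a matter of convention \cite{diehl}, and our results show that the convention can be chosen to make the dividend computable. The seed is part of that convention. It should be drawn publicly before data is collected, so that an organization cannot choose among seeds.

The methods remain expensive. Theorem \ref{thm_reuse} is nearly as efficient as estimation, but the union bound that makes the new learner valid on every dataset costs a further factor of about $nL$. It would be useful to know whether that factor can be removed, and how far stability of the learner reduces the cost. We have not tried to optimize the polynomial in Theorem \ref{thm_owen}.

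The dividend satisfies the Shapley or Owen axioms exactly for the new learner. It preserves some features of the original learner only approximately. For instance, two distinct examples that the original learner treats alike may receive slightly different payments. We do not know whether an efficient scheme can preserve all such symmetries.

Finally, the lower bounds concern methods that treat the learner as a black box. Frequency-based rules and nearest-neighbor classifiers avoid them through their structure. It remains open which other learners are close to one whose Owen values are easy to compute however the data is divided among coalitions.

\end{document}
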